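\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\TT}{\mathcal{T}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\indeg}{in}
\DeclareMathOperator{\outdeg}{out}
\DeclareMathOperator{\des}{des}

\begin{document}

\title[Ehrhart theory of toric interventional models]{Ehrhart Theory of Toric Interventional Models:\\ Unit Flow Polytopes Have Log-Concave $h^*$-Vectors}
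\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Hilbert series of toric staged tree models and their interventional versions. The polytopes of simple staged trees are exactly the unit flow polytopes of acyclic directed graphs. We show that the $h^*$-vector of any such polytope counts integer flows in a second network, and we deduce that it is ultra log-concave. The same argument proves the log-concavity form of the Neggers--Stanley conjecture for all labeled strongly planar posets. Log-concavity cannot be improved to real-rootedness, which fails for a Gorenstein flow polytope and for a graded poset. Nor does the result extend to all balanced trees: toric interventional DAG models can violate log-concavity, and the $h^*$-vector of a balanced staged tree can have arbitrarily many peaks.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{staged tree model} is a discrete statistical model given by an event tree in which certain vertices are required to have the same transition probabilities \cite{SA08}. Discrete models of directed acyclic graphs (DAGs) are the basic examples. Duarte and Solus \cite{DS20} showed that a causal model together with a family of interventions is again described by such a tree, with one branch for each experiment. They proved that the defining ideal of the model is the toric ideal of the tree exactly when the tree is \emph{balanced}, and they determined the interventional DAG models for which this happens. A toric model comes with a lattice polytope, and in \cite[Section 5.2]{DS20} they proposed to study its enumerative properties.

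The main enumerative invariant of a toric model is its Hilbert function. It counts the values that the sufficient statistic can take on $n$ observations, and it is encoded by the numerator $h(t)=\sum_k h_kt^k$ of the Hilbert series. For the models in this paper, $h(t)$ is the Ehrhart $h^*$-polynomial of the polytope. The central question about such a polynomial is which of the properties
\[
\text{real-rooted}\ \Longrightarrow\ \text{ultra log-concave}\ \Longrightarrow\ \text{log-concave}\ \Longrightarrow\ \text{unimodal}
\]
it has \cite{Bra15,Bra16}.

We first consider \emph{simple} staged trees, in which the stage of a vertex determines everything that follows it. They include inhomogeneous Markov chains of any order and the decomposable models of interval graphs. Their polytopes are exactly the unit flow polytopes of acyclic directed graphs. In Theorem~\ref{thm:formula} we show that for every such graph
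\begin{equation}\label{eq:intro}
h_k=\sum_{|a|=|b|=k}K(a-b)\prod_{v}\binom{\indeg(v)-1}{a_v}\binom{\outdeg(v)-1}{b_v}.
\end{equation}
Here $v$ runs over the vertices other than the source and the sink, and $K$ is the Kostant partition function of the graph they induce. From this we deduce our main result, Theorem~\ref{thm:ulc}: \emph{the $h^*$-polynomial of every unit flow polytope is ultra log-concave}. In the Gorenstein case it is also $\gamma$-positive (Corollary~\ref{cor:gamma}). By planar duality, the descent polynomial of every labeled strongly planar poset is ultra log-concave (Theorem~\ref{thm:posets}).

We then determine the limits of the theorem. Theorem~\ref{thm:nonreal} gives Gorenstein unit flow polytopes whose $h^*$-polynomials have non-real roots. They are order polytopes of graded posets. Proposition~\ref{prop:dag} shows that log-concavity can fail for the toric interventional DAG models of \cite{DS20}, even when the DAG has no edges. Theorem~\ref{thm:peaks} shows that unimodality can fail for balanced staged trees.

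Questions of this kind have a long history. Neggers \cite{Neg78} conjectured that the descent polynomial of a naturally labeled poset is real-rooted, and Stanley extended the conjecture to all labelings. Br\"and\'en \cite{Bra04a} disproved the second conjecture and Stembridge \cite{Ste07} the first, which left the questions of log-concavity and unimodality \cite{Bra15}. Unimodality is known for graded posets \cite{RW05}, and $\gamma$-positivity for sign-graded posets \cite{Bra04b}. We know of no earlier graded poset with non-real roots.

For unit flow polytopes, the $h^*$-polynomial has a descent interpretation \cite{GHY25}, and unimodality in the Gorenstein case follows from \cite{BR07}. Products of polytopes preserve real-rootedness \cite{Wag92} and ultra log-concavity \cite{BFJ24}, which settles series-parallel graphs. Braun and Jal \cite{BJ26} recently proved real-rootedness for the graphs dual to generalized snake posets. They record as open the question of whether all flow polytopes have real-rooted $h^*$-polynomials, and Theorem~\ref{thm:nonreal} answers it. To our knowledge, even unimodality was not known for arbitrary unit flow polytopes.

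To prove \eqref{eq:intro} we write the Hilbert series as an iterated divided difference and apply a M\"obius transformation that depends on $t$. The first step is an elementary form of the residue method of Baldoni and Vergne \cite{BV08}. The second removes all signs, and it is the new ingredient. After that we use the Lorentzian polynomials of Br\"and\'en and Huh \cite{BH20}, in the way they were applied to flow counts in \cite{HMMS22,BLP23}. The proof of Theorem~\ref{thm:nonreal} follows the strategy of \cite{Bra04a}, which is to find non-real zeros in a scaling limit. The polytopes in Section~\ref{sec:balanced} are Cayley sums of boxes. The idea of using such sums against the unimodality conjecture for polytopes with the integer decomposition property is due to Ferroni \cite{Fer26}, and we claim no priority for the failure of that conjecture.

\section{Preliminaries}

In this section we recall staged trees and their polytopes, identify the simple ones with flow polytopes, and state the facts about Lorentzian polynomials that we need. We write $\N=\{0,1,2,\ldots\}$, $[p]=\{1,\ldots,p\}$ and $|a|=\sum_ia_i$.

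\subsection{Staged tree models}

A \emph{staged tree} $\TT$ is a finite rooted tree with an edge labeling $\theta$ subject to two conditions. The edges leaving a vertex have distinct labels, and the sets of labels leaving two vertices are equal or disjoint. Vertices with the same set of labels form a \emph{stage}. Let $\tau(v)$ be the sum, over all paths from $v$ to a leaf, of the product of the labels on the path. The tree is \emph{balanced} if
\[
\tau(v_i)\tau(w_j)=\tau(w_i)\tau(v_j)\qquad\text{for all } i,j
\]
whenever $v$ and $w$ are in the same stage and their children $v_i,w_i$ are matched by label.

The \emph{toric ideal} of $\TT$ is the kernel of the map $p_\ell\mapsto z\prod_e\theta(e)$, where $\ell$ is a leaf and $e$ runs over the path from the root to $\ell$. For balanced trees this is the defining ideal of the model; see \cite[Theorem 10]{DG20}, and \cite[Theorem 4.4]{DS20} for the interventional case. In that case the edges leaving the root have distinct labels that name the experiments.

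\begin{definition}
The \emph{polytope} $P_\TT$ is the convex hull of the exponent vectors of the monomials $\prod_e\theta(e)$. The \emph{Hilbert function} $H_\TT(n)$ is the number of distinct sums of $n$ such vectors. With $d=\dim P_\TT$, the \emph{$h$-polynomial} of $\TT$ is defined by
\[
\sum_{n\geq0}H_\TT(n)t^n=\frac{h_\TT(t)}{(1-t)^{d+1}}.
\]
\end{definition}

For an interventional model, $n$ is the total number of observations in all experiments. For the trees in Lemmas~\ref{lem:simple} and~\ref{lem:coins}, $H_\TT(n)$ is the number of lattice points in $nP_\TT$, so $h_\TT$ is the $h^*$-polynomial of $P_\TT$.

\begin{example}[Interventional DAG models]\label{ex:dag}
Let $\GG$ be a DAG on $[p]$ with linear extension $1,\ldots,p$, and let $\I=(I_0,\ldots,I_r)$ be a list of intervention targets $I_u\subset[p]$. The tree $\TT_{(\GG,\I)}$ of \cite{DS20} first chooses an experiment $u$ and then reveals the values $x_1,\ldots,x_p$ in order. The vertices $(u,x_1\cdots x_{j-1})$ and $(u',x'_1\cdots x'_{j-1})$ are in the same stage when $x_{\pa(j)}=x'_{\pa(j)}$ and either $u=u'$ or $j\notin I_u\cup I_{u'}$.
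\end{example}

\subsection{Simple staged trees and flow polytopes}

A \emph{network} is a finite acyclic directed multigraph $\Gamma=(V,E)$ with exactly one source $s$ and exactly one sink $s'\neq s$. The remaining vertices are \emph{inner}, and they form the set $V^\circ$. A \emph{flow of value $n$} is a vector in $\R^E_{\geq0}$ whose inflow equals its outflow at each inner vertex and whose inflow at $s'$ is $n$. The flows of value one form the \emph{unit flow polytope} $\FF_\Gamma$. Its dimension $d$ satisfies
\begin{equation}\label{eq:dim}
d+1=|E|-|V^\circ|.
\end{equation}

\begin{definition}
A staged tree is \emph{simple} if any two vertices in the same stage are the roots of identically labeled subtrees. Its \emph{chain event graph} has one vertex for each stage, with all leaves forming one stage, and one edge for each label.
\end{definition}

\begin{lemma}\label{lem:simple}
A simple staged tree $\TT$ with at least one edge is balanced, and its chain event graph $\Gamma$ is a network. Moreover, $P_\TT=\FF_\Gamma$, and $H_\TT(n)$ is the number of integer flows of value $n$. Every network arises in this way.
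\end{lemma}

\begin{proof}
Matched children of vertices in the same stage satisfy $\tau(v_i)=\tau(w_i)$, so $\TT$ is balanced, as observed in \cite{DG20}. The height of the subtree decreases along each edge of $\Gamma$, so $\Gamma$ is acyclic. Its only source is the root, and its only sink is the stage of the leaves. Root-to-leaf paths of $\TT$ correspond to source-to-sink paths of $\Gamma$. A flow in an acyclic graph is a nonnegative combination of such paths, and an integer flow of value $n$ is a sum of $n$ of them. This gives the statements on $P_\TT$ and $H_\TT$.

Conversely, the directed paths that start at the source of a network form a tree. Label each extension of a path by the edge that is appended. The result is a simple staged tree whose chain event graph is the given network.
\end{proof}

\subsection{Lorentzian polynomials}

A polynomial $\sum_{k=0}^Dc_kt^k$ with nonnegative coefficients is \emph{ultra log-concave of order $D$} if its coefficients have no internal zeros and satisfy Newton's inequalities
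\[
c_k^2\geq\Big(1+\frac1k\Big)\Big(1+\frac1{D-k}\Big)c_{k-1}c_{k+1}\qquad(0<k<D).
\]
The coefficients are then log-concave and unimodal.

Lorentzian polynomials form a class of homogeneous polynomials with nonnegative coefficients, in which we include zero. We use them only through the next theorem. Let $\mathrm N$ be the linear operator that sends a monomial $\prod_ix_i^{m_i}$ to $\prod_ix_i^{m_i}/m_i!$.

\begin{theorem}\label{thm:BH}
\cite[Example 2.26, Theorem 2.10, Corollaries 2.11, 2.32 and 3.8]{BH20}
\begin{enumerate}
\item The form $\sum_kc_kt^kx^{D-k}$ is Lorentzian if and only if $\sum_kc_kt^k$ is ultra log-concave of order $D$.
\item The class of Lorentzian polynomials is closed under partial derivatives, under products, and under substituting linear forms with nonnegative coefficients for the variables.
\item If $\mathrm N(f)$ and $\mathrm N(g)$ are Lorentzian, then so is $\mathrm N(fg)$.
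\end{enumerate}
\end{theorem}

\section{Simple Staged Tree Models}\label{sec:simple}

Throughout this section $\Gamma$ is a network and $d=\dim\FF_\Gamma$. For $v\in V^\circ$ we use the in- and out-degrees in $\Gamma$ to define
\[
\alpha_v=\indeg(v)-1,\qquad\beta_v=\outdeg(v)-1.
\]
By \eqref{eq:dim},
\begin{equation}\label{eq:alphabeta}
d+1=|\beta|+\outdeg(s)=|\alpha|+\indeg(s').
\end{equation}
Let $E^\circ$ be the set of edges with both ends in $V^\circ$. For $c\in\Z^{V^\circ}$, the \emph{Kostant partition function} $K(c)$ is the number of $f\in\N^{E^\circ}$ whose outflow minus inflow is $c_v$ at each $v\in V^\circ$. It is finite because $\Gamma$ is acyclic, and it vanishes unless $|c|=0$.

\subsection{A formula for the $h$-polynomial}

For the application to labeled posets, we allow a bounded amount of flow to be added or removed at each inner vertex.

\begin{definition}
A vector $\delta\in\Z^{V^\circ}$ is \emph{admissible} if $-\beta_v\leq\delta_v\leq\alpha_v$ for all $v\in V^\circ$. We let $H_\delta(n)$ be the number of $f\in\N^E$ whose outflow minus inflow is $\delta_v$ at each $v\in V^\circ$ and whose inflow at $s'$ is $n$.
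\end{definition}

The vector $\delta=0$ is admissible, and $H_0$ is the Ehrhart polynomial of $\FF_\Gamma$.

\begin{theorem}\label{thm:formula}
If $\delta$ is admissible, then $\sum_{n\geq0}H_\delta(n)t^n=h_{\Gamma,\delta}(t)/(1-t)^{d+1}$, where
\[
h_{\Gamma,\delta}(t)=\sum_{a,b\in\N^{V^\circ}}t^{|b|}\,K(a-b+\delta)\prod_{v\in V^\circ}\binom{\alpha_v-\delta_v}{a_v}\binom{\beta_v+\delta_v}{b_v}.
\]
In particular, the $h^*$-polynomial of $\FF_\Gamma$ is given by \eqref{eq:intro}.
\end{theorem}

The proof rests on a computation at a single vertex. Let $\sigma_m$ be the complete homogeneous symmetric polynomial of degree $m$, with $\sigma_m=0$ for $m<0$. To each variable $z$, with or without a subscript, we attach the power series
\[
w=\frac{z-t}{1-z}\in\Q[[t,z]]
\]
with the same subscript. Then
\begin{equation}\label{eq:mobius}
\frac1{1-z}=\frac{1+w}{1-t},\qquad z=\frac{t+w}{1+w},\qquad z_i-z_j=\frac{(1-t)(w_i-w_j)}{(1+w_i)(1+w_j)}.
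\end{equation}

\begin{lemma}\label{lem:vertex}
Let $\alpha,\beta\in\N$, and let $\delta$ be an integer with $-\beta\leq\delta\leq\alpha$. Let $D:\Q[[t,z]]\to\Q[[t,z_0,\ldots,z_\beta]]$ be the map that replaces each power $z^m$ by $\sigma_{m+\delta}(z_0,\ldots,z_\beta)$. For every $k\in\N$,
\[
D\big((1+w)^{\alpha+1}w^k\big)=\frac{\prod_{i=0}^\beta(1+w_i)}{(1-t)^\beta}\sum_{a,b\in\N}\binom{\alpha-\delta}{a}\binom{\beta+\delta}{b}t^b\,\sigma_{k+a-b+\delta}(w_0,\ldots,w_\beta).
\]
\end{lemma}

\begin{proof}
We use the classical identity for divided differences
\begin{equation}\label{eq:divdiff}
\sum_{i=0}^\beta\frac{y_i^m}{\prod_{j\neq i}(y_i-y_j)}=\sigma_{m-\beta}(y_0,\ldots,y_\beta)\qquad(m\in\N).
\end{equation}
Since $\beta+\delta\geq0$, it shows that every power series $F$ satisfies
\[
D(F)=\sum_{i=0}^\beta\frac{z_i^{\beta+\delta}F(z_i)}{\prod_{j\neq i}(z_i-z_j)}.
\]
By \eqref{eq:mobius},
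\[
\frac{z_i^{\beta+\delta}}{\prod_{j\neq i}(z_i-z_j)}=\frac{\prod_{j=0}^\beta(1+w_j)}{(1-t)^\beta}\cdot\frac{(t+w_i)^{\beta+\delta}(1+w_i)^{-\delta-1}}{\prod_{j\neq i}(w_i-w_j)}.
\]
Therefore
\[
D\big((1+w)^{\alpha+1}w^k\big)=\frac{\prod_{j=0}^\beta(1+w_j)}{(1-t)^\beta}\sum_{i=0}^\beta\frac{w_i^k(1+w_i)^{\alpha-\delta}(t+w_i)^{\beta+\delta}}{\prod_{j\neq i}(w_i-w_j)}.
\]
Since $\alpha-\delta\geq0$, the numerator of the $i$th summand is the polynomial
\[
\sum_{a,b}\binom{\alpha-\delta}{a}\binom{\beta+\delta}{b}t^b\,w_i^{k+a+\beta+\delta-b}.
\]
A second application of \eqref{eq:divdiff}, now with $y_i=w_i$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Take a variable $z_v$ for each vertex $v\neq s$. For $v\in V^\circ$, list the heads $j_0,\ldots,j_{\beta_v}$ of the edges leaving $v$, with multiplicity. Let $D_v$ be the operator on power series that replaces $z_v^m$ by $\sigma_{m+\delta_v}(z_{j_0},\ldots,z_{j_{\beta_v}})$ and is linear over the series not involving $z_v$. Lemma~\ref{lem:vertex} applies to $D_v$, since it is an identity of power series and remains true when some of the variables $z_i$ are set equal.

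Start from
\[
F=\prod_{s\to j}\frac1{1-z_j},
\]
with one factor for each edge leaving $s$, and apply the operators $D_v$ in a topological order. We evaluate the result in two ways.

First read the exponent of $z_j$ as the flow that has arrived at $j$ so far. The series $F$ chooses arbitrary flows on the edges leaving $s$. When $D_v$ is applied, all edges entering $v$ have received their flows, and $D_v$ distributes the inflow plus $\delta_v$ over the edges leaving $v$ in all possible ways. The result is thus $\sum_nH_\delta(n)z_{s'}^n$.

Now use the series $w_j$. We claim that after the inner vertices in an initial segment $U$ of the order have been processed, the series equals
\begin{equation}\label{eq:invariant}
\frac{\prod_j(1+w_j)^{e_j}}{(1-t)^{\outdeg(s)+\sum_{v\in U}\beta_v}}\sum_{a,b,f}t^{|b|}\prod_{v\in U}\binom{\alpha_v-\delta_v}{a_v}\binom{\beta_v+\delta_v}{b_v}\prod_jw_j^{f_j}.
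\end{equation}
Here $j$ runs over the vertices outside $U\cup\{s\}$, and $e_j$ is the number of edges from $U\cup\{s\}$ to $j$. The sum is over $a,b\in\N^U$ and over the $\N$-valued functions $f$ on the edges with tail in $U$ whose outflow minus inflow is $a_v-b_v+\delta_v$ at each $v\in U$. The exponent $f_j$ is the inflow of $f$ at $j$. Only finitely many terms are nonzero.

For $U=\emptyset$ the claim is the first identity in \eqref{eq:mobius}. If $v$ is the next vertex, then $e_v=\indeg(v)=\alpha_v+1$. Each term of \eqref{eq:invariant} therefore depends on $z_v$ only through $(1+w_v)^{\alpha_v+1}w_v^{f_v}$, and Lemma~\ref{lem:vertex} gives \eqref{eq:invariant} for $U\cup\{v\}$.

For $U=V^\circ$ we obtain an identity in $\Q[[t,z_{s'}]]$, and the denominator in \eqref{eq:invariant} is $(1-t)^{d+1}$ by \eqref{eq:alphabeta}. Substitute $z_{s'}=t$. Then $w_{s'}=0$, so the surviving terms are those in which $f$ vanishes on all edges entering $s'$. For fixed $a$ and $b$ there are $K(a-b+\delta)$ such functions $f$.
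\end{proof}

\begin{example}
If $\Gamma$ has one inner vertex, the model is that of two independent variables, and \eqref{eq:intro} is the familiar formula $h_k=\binom\alpha k\binom\beta k$ for a product of two simplices.

If $\Gamma$ is the complete acyclic graph on six vertices, then $\FF_\Gamma$ is a Chan--Robbins--Yuen polytope, $\alpha=(0,1,2,3)$ and $\beta=(3,2,1,0)$. Flow only moves forward, so the nonzero terms have $a$ and $b$ supported on the two middle vertices. These are joined by one edge, and
\[
h(t)=1+(1\cdot2+1\cdot1+2\cdot1)\,t+(2\cdot2)\,t^2=1+5t+4t^2.
\]
\end{example}

\subsection{Ultra log-concavity}

Formula \eqref{eq:intro} says that $h_k$ is itself a number of integer flows of value $k$. The network is obtained from $(V^\circ,E^\circ)$ by giving each vertex $v$ exactly $\alpha_v$ entrances and $\beta_v$ exits, each of capacity one. We now attach a variable to each entrance and each exit.

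\begin{theorem}\label{thm:ulc}
For every network $\Gamma$ and every admissible $\delta$, the polynomial $h_{\Gamma,\delta}$ is ultra log-concave of order $|\alpha|$. In particular, the $h^*$-polynomial of every unit flow polytope, and the $h$-polynomial of every simple staged tree, is ultra log-concave of order $\min(|\alpha|,|\beta|)\leq d$. Its coefficients are log-concave and unimodal.
\end{theorem}

\begin{proof}
Put $M=|\alpha|$. In independent variables $w_v$, $x_{v,i}$ and $y_{v,i}$, define
\[
F=\prod_{(u\to v)\in E^\circ}\Big(\sum_{m=0}^Mw_u^{M-m}w_v^m\Big)\cdot\prod_{v\in V^\circ}\Big(\prod_{i=1}^{\alpha_v-\delta_v}(x_{v,i}+w_v)\prod_{i=1}^{\beta_v+\delta_v}(w_v+y_{v,i})\Big).
\]
The operator $\mathrm N$ sends the factor of an edge to $(w_u+w_v)^M/M!$, and it fixes the linear factors. By Theorem~\ref{thm:BH}, $\mathrm N(F)$ is Lorentzian.

Let $o_v$ be the number of edges of $E^\circ$ that leave $v$, let $m_v=Mo_v+\beta_v$, and let $Q(x,y)$ be the coefficient of $\prod_vw_v^{m_v}$ in $F$. Then $Q$ is homogeneous of degree $|\alpha|$ and has degree at most one in each variable. Hence
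\[
Q=\mathrm N(Q)=\Big(\prod_v\partial_{w_v}^{m_v}\Big)\mathrm N(F)\Big|_{w=0},
\]
and $Q$ is Lorentzian.

A term in the expansion of $F$ is specified by three choices. These are a function $f:E^\circ\to\{0,\ldots,M\}$, a set of factors $x_{v,i}+w_v$ from which $w_v$ is taken, and a set of factors $w_v+y_{v,i}$ from which $y_{v,i}$ is taken. Suppose the two sets have $a_v$ and $b_v$ elements at $v$. The exponent of $w_v$ in the term is
\[
Mo_v-(\text{outflow of $f$ at $v$})+(\text{inflow of $f$ at $v$})+a_v+\beta_v+\delta_v-b_v.
\]
It equals $m_v$ exactly when the outflow minus the inflow is $a_v-b_v+\delta_v$. This number is at most $\alpha_v$. As $\Gamma$ is acyclic, any $f\in\N^{E^\circ}$ with these net outflows is a sum of at most $|\alpha|$ paths, so the bound $f\leq M$ excludes nothing.

Now set every $x_{v,i}$ equal to $x$ and every $y_{v,i}$ equal to $t$. By Theorem~\ref{thm:formula}, $Q$ becomes $x^{|\alpha|}h_{\Gamma,\delta}(t/x)$. This form is Lorentzian, which proves the first claim. Reversing all edges preserves $\FF_\Gamma$ and exchanges $\alpha$ and $\beta$. The remaining claims follow from \eqref{eq:alphabeta} and Lemma~\ref{lem:simple}.
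\end{proof}

Contracting an edge that is the only one entering, or the only one leaving, an inner vertex does not change the flow polytope up to lattice equivalence. When no such edge remains, $\FF_\Gamma$ is Gorenstein if and only if $\alpha=\beta$; see \cite{BC24}. The next corollary thus covers all Gorenstein unit flow polytopes.

\begin{corollary}\label{cor:gamma}
If $\alpha=\beta$, then $h_{\Gamma,0}(t)=\sum_k\gamma_kt^k(1+t)^{|\alpha|-2k}$ with $\gamma_k\in\N$.
\end{corollary}

\begin{proof}
Take a set $X$ with $\alpha_v$ elements placed at each $v\in V^\circ$. For $S\subset X$, let $\chi(S)\in\N^{V^\circ}$ count the elements of $S$ at each vertex. Formula \eqref{eq:intro} reads
\[
h_{\Gamma,0}(t)=\sum_{S,T\subset X}K(\chi(S)-\chi(T))\,t^{|T|}.
\]
The value of $K$ depends only on $S\setminus T$ and $T\setminus S$, and it vanishes unless they have the same size $k$. Summing over $S\cap T$ gives the factor $(1+t)^{|\alpha|-2k}$. So $\gamma_k$ is the sum of $K(\chi(S)-\chi(T))$ over all pairs of disjoint $k$-subsets of $X$.
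\end{proof}

\subsection{Planar posets}

Let $P$ be a poset with $p\geq1$ elements, and let $\omega:P\to[p]$ be a bijection, called a \emph{labeling}. Reading the labels along a linear extension of $P$ gives a permutation $\pi$. The \emph{descent polynomial} is the sum $W_{P,\omega}(t)=\sum_\pi t^{\des(\pi)}$ over all linear extensions. Let $\Omega(n)$ count the order-preserving maps $g:P\to\{0,\ldots,n\}$ with $g(x)<g(y)$ whenever $y$ covers $x$ and $\omega(x)>\omega(y)$. By \cite[Theorem 3.15.8]{Sta12},
\begin{equation}\label{eq:stanley}
\sum_{n\geq0}\Omega(n)t^n=\frac{W_{P,\omega}(t)}{(1-t)^{p+1}}.
\end{equation}
The labeling is \emph{natural} if $\omega$ is order-preserving. In that case $W_{P,\omega}$ is the $h^*$-polynomial of the order polytope, and we write $W_P$.

Let $\hat P$ be $P$ with a new minimum $\hat0$ and a new maximum $\hat1$. The poset $P$ is \emph{strongly planar} if the Hasse diagram of $\hat P$ has an upward drawing without crossings. Skew shapes, fences and rooted forests are examples.

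We recall the duality between these posets and planar networks \cite{MMS19}. In such a drawing, each bounded face is enclosed by a left and a right chain with common endpoints. Define a network $\Gamma_P$ whose inner vertices are the bounded faces. Its source and sink are the regions to the left and to the right of the drawing, and it has one edge crossing each cover relation from left to right. By Euler's formula, $d=p$. Given $g:\hat P\to\Z$ with $g(\hat0)=0$, assign $g(y)-g(x)$ to the edge that crosses the cover $x<y$. This is a bijection from the order-preserving maps with $g(\hat0)=0$ and $g(\hat1)=n$ to the integer flows of value $n$.

\begin{theorem}\label{thm:posets}
If $P$ is a strongly planar poset with $p$ elements, then $W_{P,\omega}$ is ultra log-concave of order $p-1$ for every labeling $\omega$.
\end{theorem}

\begin{proof}
Put $\omega(\hat0)=0$ and $\omega(\hat1)=p+1$. Call an edge of $\Gamma_P$ \emph{strict} if it crosses a cover $x<y$ with $\omega(x)>\omega(y)$. Then $\Omega(n)$ counts the integer flows of value $n$ that are positive on all strict edges. Subtracting one on each strict edge gives $\Omega(n)=H_\delta(n-c)$. Here $\delta_v$ is the number of strict edges entering $v$ minus the number leaving $v$, and $c$ is the number of strict edges entering $s'$.

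We check that $\delta$ is admissible. If $\delta_v>\alpha_v$, then all edges entering the face $v$ are strict and no edge leaving it is strict. So $\omega$ decreases along the left chain of the face and increases along the right chain. This is impossible, since the chains have the same endpoints. The case $\delta_v<-\beta_v$ is symmetric.

By \eqref{eq:stanley} and Theorem~\ref{thm:formula}, $W_{P,\omega}=t^ch_{\Gamma_P,\delta}$. The edges entering $s'$ cross a maximal chain of $\hat P$, and the first and last of them are not strict. Thus $c\leq\indeg(s')-2$, and \eqref{eq:alphabeta} gives $|\alpha|+c\leq p-1$. It follows that $x^{p-1}W_{P,\omega}(t/x)$ is a monomial times $x^{|\alpha|}h_{\Gamma_P,\delta}(t/x)$. It is Lorentzian by Theorems~\ref{thm:ulc} and~\ref{thm:BH}.
\end{proof}

\subsection{Non-real roots}

Newton's inequalities are the classical consequence of real-rootedness. We now show that Theorem~\ref{thm:ulc} cannot be explained in that way. A poset is \emph{graded} if all its maximal chains have the same length.

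\begin{theorem}\label{thm:nonreal}
There is a graded, strongly planar poset $P$ such that $W_P$ has a non-real root. Consequently, there is a Gorenstein unit flow polytope whose $h^*$-polynomial is not real-rooted.
\end{theorem}

\begin{proof}
Let $\mathsf A_m$ denote an antichain with $m$ elements and $\oplus$ the ordinal sum. For positive integers $M,N,L$, let $P$ be the disjoint union of
\[
\mathsf A_M\oplus\{c_2<c_3<\cdots<c_7\}\quad\text{and}\quad\mathsf A_N\oplus\{b_2\}\oplus\mathsf A_L\oplus\{b_4\}\oplus\mathsf A_L\oplus\{b_6\}\oplus\mathsf A_L,
\]
with the additional cover relation $b_2<c_3$. Every maximal chain of $P$ has seven elements. Drawing the two summands side by side shows that $P$ is strongly planar. The two chains around each face have equal length, so $\Gamma_P$ satisfies $\alpha=\beta$. The second claim therefore follows from the first.

We count the order-preserving maps $g:P\to\{0,\ldots,n\}$. Let $q=g(b_2)$, let $k_1,k_2,k_3$ be the successive differences of $g(b_2),g(b_4),g(b_6),n$, and let $k=k_1+k_2+k_3$. Then $g(c_3)=q+j$ for some $0\leq j\leq k$. The series \eqref{eq:stanley} becomes
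\[
E(t)=\sum_{q,k_1,k_2,k_3\geq0}(q+1)^N\prod_{i=1}^3(k_i+1)^L\;C(q,k)\,t^{q+k},
\]
where
\[
C(q,k)=\sum_{j=0}^kS(q+j)\binom{k-j+4}{4},\qquad S(m)=\sum_{i=1}^{m+1}i^M.
\]
We first choose $M$, and then $N$ and $L$.

Let $q\to\infty$ with $M=\lceil(q+1)\log10\rceil$. For fixed $j\geq0$,
\[
\frac{S(q+j)}{(q+1)^M}=\sum_{l=-j}^q\Big(1-\frac l{q+1}\Big)^M\longrightarrow\sum_{l\geq-j}10^{-l}=10^j\cdot\frac{10}9,
\]
since the terms with $l\geq0$ are bounded by $10^{-l}$. Hence the ratios $C(q,k)/S(q)$ for $k=0,1,2,3$ tend to $1,15,165,1685$. The cubic
\[
f_q(z)=\sum_{k=0}^3\binom3kC(q,k)z^k,
\]
divided by $S(q)$, thus tends to $1+45z+495z^2+1685z^3$. The discriminant of this limit is $-4214700$. We can therefore fix $q_0\geq1$, with its value of $M$, such that $f_{q_0}$ has a non-real root.

Next choose positive integers $N_0,L_0$ with
\[
\frac{q_0+2}{q_0+1}<2^{L_0/N_0}<\frac{q_0+1}{q_0}.
\]
Then $\varphi(q)=(q+1)^{N_0}2^{-L_0q}$ attains its maximum over $\N$ only at $q_0$. Take $N=\lambda N_0$ and $L=\lambda L_0$ for a positive integer $\lambda$. We have
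\begin{equation}\label{eq:scaled}
\frac{E(2^{-L}z)}{\varphi(q_0)^\lambda}=\sum_{q,k_1,k_2,k_3}\rho^\lambda\,C(q,k)z^{q+k},\qquad\rho=\frac{\varphi(q)}{\varphi(q_0)}\prod_{i=1}^3\Big(\frac{k_i+1}{2^{k_i}}\Big)^{L_0}.
\end{equation}
Here $\rho\leq1$, with equality exactly when $q=q_0$ and all $k_i\in\{0,1\}$. Both $C(q,k)$ and $2^{L_0(q+k)}\rho$ are bounded by polynomials in $q+k$. Given $R>0$, choose $\lambda_0$ with $2^{\lambda_0L_0}>R$. On the disc $|z|\leq R$, the series \eqref{eq:scaled} for $\lambda_0$ converges absolutely and dominates the series for every $\lambda\geq\lambda_0$. So \eqref{eq:scaled} converges uniformly on this disc to $z^{q_0}f_{q_0}(z)$ as $\lambda\to\infty$.

Take $R$ larger than the moduli of the roots of $f_{q_0}$. By Hurwitz's theorem, $E$ has a non-real zero in the open unit disc for all large $\lambda$. This zero is a root of $W_P$.
\end{proof}

\section{Balanced Interventional Models}\label{sec:balanced}

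We now return to the models of \cite{DS20}. We first describe a family to which Theorem~\ref{thm:ulc} applies, and then show that its conclusion fails for balanced trees in general.

\subsection{Interventional DAG models}

\begin{corollary}\label{cor:dag}
Let $\GG$ be a DAG on $[p]$ with linear extension $1,\ldots,p$ such that $\pa(j+1)\subset\pa(j)\cup\{j\}$ for all $j<p$. Suppose each target in $\I$ is empty or of the form $[k]$. Then, for any finite state spaces, the $h$-polynomial of $\TT_{(\GG,\I)}$ is ultra log-concave. In particular, this holds for the decomposable model of every interval graph.
\end{corollary}

\begin{proof}
Take two vertices in the same stage as in Example~\ref{ex:dag}, both about to reveal $x_j$. For $l\geq j$ we have $\pa(l)\cap[j-1]\subset\pa(j)$, so the two vertices agree on all revealed parents of $l$. If they belong to different experiments, then neither experiment targets $j$, and hence neither targets $l$. Thus their subtrees are identically labeled. The tree is simple, and Theorem~\ref{thm:ulc} applies.

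For an interval graph, number the intervals by their left endpoints, orient the edges accordingly, and take $\I=(\emptyset)$. An interval $i<j$ that meets interval $j+1$ also meets interval $j$, so the hypothesis holds.
\end{proof}

Our counterexamples come from one construction. Take experiments $0,\ldots,r$ and a finite list of \emph{coins}. Each coin $c$ has its own pair of labels and a nonempty set $S_c$ of experiments. The associated \emph{coin tree} chooses an experiment $u$ at the root and then tosses each coin $c$ with $u\in S_c$ once, in the order of the list. Write $x(S)=\sum_{u\in S}x_u$.

\begin{lemma}\label{lem:coins}
A coin tree $\TT$ is balanced. Its polytope is lattice equivalent to
\[
\{(x,y):x\geq0,\ |x|=1,\ 0\leq y_c\leq x(S_c)\text{ for all }c\},
\]
and the number of lattice points in $nP_\TT$ is
\begin{equation}\label{eq:coins}
H_\TT(n)=\sum_{x\in\N^{r+1},\ |x|=n}\ \prod_c\big(1+x(S_c)\big).
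\end{equation}
\end{lemma}

\begin{proof}
The root is alone in its stage. The two children of any other non-leaf vertex have the same polynomial $\tau$. Hence $\TT$ is balanced.

A sum of $n$ exponent vectors is determined by the number $x_u$ of observations in each experiment $u$ and the number $y_c$ of heads of each coin $c$. The coin $c$ is tossed $x(S_c)$ times, and the results of all tosses can be chosen freely. So the sums are exactly the integer points with $x\geq0$, $|x|=n$ and $0\leq y_c\leq x(S_c)$. As this holds for every $n$, both statements follow.
\end{proof}

For a DAG without edges, Corollary~\ref{cor:dag} covers every nested family of targets. Some condition on the targets is necessary.

\begin{proposition}\label{prop:dag}
There is a DAG $\GG$ with binary nodes and no edges, and a list $\I$ of six targets including $\emptyset$, such that $\TT_{(\GG,\I)}$ is balanced and its $h$-polynomial satisfies $h_3^2<h_2h_4$.
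\end{proposition}

\begin{proof}
Partition $p=7N$ nodes into a block $V_1$ of size $N$ and blocks $V_2,V_3,V_4$ of size $2N$. Let
\[
I_0=\emptyset,\qquad I_i=[p]\setminus(V_1\cup V_i)\quad(1\leq i\leq4),\qquad I_5=V_1.
\]
Then $\TT_{(\GG,\I)}$ is a coin tree. Each node has a private coin in every experiment that targets it, and one coin shared by the other experiments. The shared coin has $S_c=\{0,1,2,3,4\}$ for a node in $V_1$, and $S_c=\{0,i,5\}$ for a node in $V_i$ with $i\geq2$.

Every experiment tosses $7N$ coins. The term of $x$ in \eqref{eq:coins} is therefore $2^{7N|x|}\psi(x)$, where
\[
\psi(x)=\prod_c\kappa(x(S_c)),\qquad\kappa(m)=\frac{1+m}{2^m}.
\]
The values of $\kappa$ at $0,1,2,3,4$ are $1,1,\frac34,\frac12,\frac5{16}$. Writing $e_u$ for the unit vectors, we get $\psi(e_1+e_5)=1$ and $\psi(e_1+e_2+e_3+e_4)=(5/16)^N$.

We claim that $\psi(x)\leq2^{-N}$ whenever $|x|=3$. If $x_5=0$, the shared coins of $V_1$ contribute $2^{-N}$. If $x_u\geq2$ for some $u$, the coins of experiment $u$ contribute at most $(3/4)^{7N}$. In the remaining case $x=e_5+e_u+e_{u'}$ with $u,u'\leq4$ distinct, and one of $u,u'$ differs from $1$. The shared coins of $V_1$ and of one other block then contribute at most $(3/4)^{3N}<2^{-N}$. This proves the claim.

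We conclude that
\begin{gather*}
H(1)=6\cdot2^{7N},\qquad2^{14N}\leq H(2)\leq21\cdot2^{14N},\\
H(3)\leq56\cdot2^{20N},\qquad H(4)\geq5^N2^{24N}.
\end{gather*}
Now $h_k=\sum_i(-1)^i\binom{d+1}iH(k-i)$ and $d=O(N)$. As $N\to\infty$ this gives $h_2h_4\geq(1-o(1))\,5^N2^{38N}$, while $h_3^2=O(4^N2^{38N})$.
\end{proof}

\subsection{Failure of unimodality}

Consider $m$ independent binary variables. One experiment observes all of them. For each $j\in[m]$, there are $m$ further experiments that hold every variable fixed except the $j$th. Let $\TT_m$ be the resulting coin tree. Its experiments are $0$ and the pairs $(j,i)\in[m]^2$, and its coins have
\[
S_j=\{0\}\cup\{(j,i):i\in[m]\}\qquad(j\in[m]).
\]
Each inequality in Lemma~\ref{lem:coins} has slack $0$ or $1$ at every vertex, so $P_{\TT_m}$ is a compressed $0/1$-polytope \cite{Sul06}. Since $\TT_m$ is balanced, its coordinate ring is normal and Koszul \cite{GMN22}.

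\begin{theorem}\label{thm:peaks}
Let $h_0,\ldots,h_m$ be the coefficients of the $h$-polynomial of $\TT_m$. The number of sign changes in the sequence of differences $h_{k+1}-h_k$ tends to infinity with $m$. In particular, the coefficients are not unimodal for large $m$.
\end{theorem}

\begin{proof}
The polytope has dimension $m^2+m$. In the generating function of \eqref{eq:coins}, fix $x_0$ and sum over the $m$ variables $x_{(j,i)}$ for each $j$. This gives
\[
\sum_nH_{\TT_m}(n)t^n=\sum_{x_0\geq0}t^{x_0}\Big(\frac{1+x_0}{(1-t)^m}+\frac{mt}{(1-t)^{m+1}}\Big)^m.
\]
In terms of the Eulerian polynomials $A_n(t)=(1-t)^{n+1}\sum_{x\geq0}(x+1)^nt^x$, we obtain
\begin{equation}\label{eq:hm}
h_{\TT_m}(t)=\sum_{n=0}^m\binom mn(mt)^{m-n}A_n(t).
\end{equation}
The reversed polynomial $B_n(u)=u^nA_n(1/u)$ has nonnegative coefficients. By the symmetry of the Eulerian numbers it equals $(1-u)^{n+1}\sum_{x\geq0}x^nu^x$, where $0^0=1$. Reversing \eqref{eq:hm} gives
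\[
m^{-m}\sum_kh_{m-k}u^k=\sum_n\binom mnm^{-n}B_n(u).
\]
The weight $\binom mnm^{-n}$ is at most $1/n!$ and tends to $1/n!$. For $0\leq u<1$ all terms are nonnegative and $ue^{1-u}<1$, so
\[
\sum_{n\geq0}\frac{B_n(u)}{n!}=(1-u)\sum_{x\geq0}\big(ue^{1-u}\big)^x=\frac{1-u}{1-ue^{1-u}}.
\]
By dominated convergence, $m^{-m}h_{m-k}$ tends to the $k$th Taylor coefficient of this function. Hence, for $k\geq1$, the scaled difference $m^{-m}(h_{m-k}-h_{m-k+1})$ tends to the $k$th Taylor coefficient $g_k$ of
\[
G(u)=\frac{(1-u)^2}{1-ue^{1-u}}.
\]
It suffices to show that $g_k$ is positive for infinitely many $k$ and negative for infinitely many $k$.

The only zero of $1-ue^{1-u}$ on $[0,\infty)$ is a double zero at $u=1$. So $G$ is analytic at every point of $[0,\infty)$. If the denominator had no other complex zero, Hadamard's factorization theorem would give $1-ue^{1-u}=(1-u)^2e^{a+bu}$ for constants $a,b$. This is impossible: as $u\to+\infty$ the left side tends to $1$, while the modulus of the right side tends to $0$ or $\infty$. Thus $G$ has a pole, and its Taylor series has a finite radius of convergence.

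By Pringsheim's theorem \cite[Theorem IV.6]{FS09}, a power series with nonnegative coefficients and finite radius of convergence $R$ is singular at $R$. If the $g_k$ were eventually nonnegative, or eventually nonpositive, this would apply to $\pm G$ minus a polynomial. Then $G$ would have a singularity on the positive real axis, a contradiction.
\end{proof}

\begin{remark}
The definition of an interventional staged tree in \cite{DS20} requires all experiments to have trees of the same shape. This can be arranged if a stage may repeat along a path. Keep experiment $0$, and let a single experiment $j$ toss coin $j$ exactly $m$ times. This tree is balanced for the same reason as a coin tree. Its Hilbert function is $\sum_{|x|=n}\prod_j(1+x_0+mx_j)$ and its polytope has dimension $2m$. The computation above shows that its $h$-polynomial is again \eqref{eq:hm}.
\end{remark}

\section{Final Remarks}

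Among the four properties listed in the introduction, simple staged trees have the last three and in general not the first. Balanced staged trees in general have none of them. We close with the questions that these results leave open.

\subsection{Statistical outlook}

Our Hilbert function fixes only the total number of observations. A design that assigns $nn_u$ observations to experiment $u$, for fixed integers $n_u$, leads to a Minkowski sum of the polytopes of the experiments. For simple trees these sums are flow polytopes with several sources. Theorem~\ref{thm:formula} does not cover them, because it requires $\delta$ to stay bounded as $n$ grows. We do not know whether their $h^*$-polynomials are log-concave.

It would also be useful to have a graphical criterion for log-concavity that closes the gap between Corollary~\ref{cor:dag} and Proposition~\ref{prop:dag}. We do not know whether unimodality can fail for a toric interventional DAG model.

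\subsection{Algebraic outlook}

The proof of \eqref{eq:intro} is a change of variables. A bijection between the flows it counts and the permutation flows of \cite{GHY25} with $k$ descents would explain it combinatorially. One may also ask whether those flows index a basis of an Artinian reduction of the coordinate ring. Such a description might suggest a replacement for planar duality, without which our method says nothing about the descent polynomials of general posets.

\end{document}
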